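\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title[Block approximations of the triangular operator]
{Matricial circular systems and optimal block approximations of the triangular operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well the *-moments of the triangular operator $T$ of Dykema and Haagerup can be approximated by matricial circular systems, that is, by limits of Gaussian random matrices whose variances are constant on each of $r^2$ blocks. A system with $r=6$ reproduces all *-moments of $T$ of order at most $11$, whereas no system reproduces all those of order at most $12$. For fixed $m\geq 14$ and large $r$, the least error in the *-moments of order at most $m$ depends on the bound $K$ imposed on the variances, where $K=1$ for $T$ itself. It is of order $r^{-2}$ if $K=1$, it is $\exp(-\Theta_K(r/m))$ if $1<K<\infty$, and it is $\exp(-\Theta(r^2/(m^4\log m)))$ if $K=\infty$. For blocks of equal size and $K>1$, it is $\exp(-\Theta_{m,K}(r))$.
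\end{abstract}

\maketitle

\section{Introduction}
Consider $N\times N$ random matrices with independent centered complex Gaussian entries of variances $W(i/N,j/N)/N$. Their limit *-distributions go back to the work of Shlyakhtenko [15,16]. If the profile $W$ is constant on each of $r^2$ blocks, the limit is the sum of a matricial circular system in the sense of Lenczewski [10]. If $W$ is the characteristic function of $\Delta=\{(x,y):0\leq x<y\leq 1\}$, it is the triangular operator $T$ of Dykema and Haagerup [5], whose *-moments were studied further by \'Sniady [17].

In [11], Lenczewski obtained continuous circular systems from matricial ones by letting $r\to\infty$. In particular, he reached $T$ through block strictly upper triangular matrices [11, Theorem 6.1]. This approximation is slow, since its second moment is already off by $1/(2r)$. The limit singular value distributions for staircase profiles were found by Cunden, Ligab\`o and Monni [4], and those for other Young diagrams by Bisi, Cunden, Hartarsky and Wagner [1,2]. We ask how far the passage from finitely many blocks to $T$ can be improved if the sizes and the variances of the blocks are chosen freely. We know of no earlier lower bound valid for all such choices, nor of an approximation with a superpolynomial rate.

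Our first result locates the order at which the continuous systems become necessary. There is an explicit profile with $r=6$ which gives all *-moments of $T$ of order at most $11$. No profile with finitely many blocks gives all those of order at most $12$ (Theorem 3.1).

Our second result gives the optimal rates. Let $\cE_m(r,K)$ be the least error in the *-moments of order at most $m$ among profiles with $r^2$ blocks and $W\leq K$. For fixed $m\geq 14$ and $r\geq r_0(m,K)$, we show that
\begin{align*}
\cE_m(r,1)&\asymp_m \frac{1}{r^2},\\
-\log \cE_m(r,K)&\asymp_K \frac{r}{m}\qquad (1<K<\infty),\\
-\log \cE_m(r,\infty)&\asymp \frac{r^2}{m^4\log m},
\end{align*}
where the implied constants depend only on the subscripts of $\asymp$ (Proposition 4.1, Theorems 4.1 and 6.1). Thus, the staircase needs $r$ of order $1/\varepsilon$ to reach a small accuracy $\varepsilon$, whereas the optimal $r$ in the three cases is of order $\varepsilon^{-1/2}$, $\log(1/\varepsilon)$ and $\sqrt{\log(1/\varepsilon)}$. An arbitrarily small excess over the variance of $T$ changes the rate from polynomial to exponential. The same happens for blocks of equal size, which are the ones used in [11], and for these the exponential rate is optimal even if $K=\infty$. The approximating profiles for $K>1$ depend on $m$.

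Our starting point is an analogy with Runge--Kutta methods. Mazza [12] used Butcher's series to compute the moments of $TT^*$. A block profile can be read as a Runge--Kutta method with nonnegative coefficients and positive weights, and Kraaijevanger [9] proved that such methods have order at most six (see also [8, Section 3.2]). The last step in our proof of the barrier at order $12$ is his positivity argument. His theorem cannot be applied directly, because it needs one equation for each rooted tree, while a *-moment of a single operator is a sum over many oriented trees. We separate the relevant trees by means of Chebyshev polynomials. The lower bounds then come from following chains of blocks, and the upper bounds from approximate nonnegative solutions of Butcher's simplifying assumptions [3].

Here is the plan. Section 2 contains the definitions and the moment formula. In Section 3, we treat exact agreement of *-moments. Lower bounds are proved in Section 4. In Section 5, we reduce the construction of profiles to a quadrature problem, which is solved in Section 6.

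Integrals without limits are taken over $I=[0,1]$, and $\Pi_j$ denotes the real polynomials of degree at most $j$.

\section{Block profiles and tree functions}

By a {\it profile} we mean a nonnegative $W\in L^\infty(I^2)$. We put $g=\sqrt W$ and denote by
$$
\zeta=\zeta_W=\wp(g,u')+\wp^*(g^t,u'')
$$
the associated operator of [11], considered in the state $\varphi$ defined there. In particular, $T=\zeta_{\chi_\Delta}$. All that we need to know about $\zeta$ is listed in Remark 2.1.

\begin{Definition}
A profile is an {\it $r$-block profile} if $I$ is divided into intervals $I_1,\ldots,I_r$ of lengths $d_1,\ldots,d_r>0$ so that $W$ equals a constant $W_{p,q}$ on each $I_p\times I_q$. Let
$$
\err_m(W)=\max\left|\varphi(\zeta^{\epsilon_1}\cdots\zeta^{\epsilon_j})-\varphi(T^{\epsilon_1}\cdots T^{\epsilon_j})\right|,
$$
where $j\leq m$ and $\epsilon_1,\ldots,\epsilon_j\in\{1,*\}$. For $1\leq K\leq\infty$, we denote by $\cE_m(r,K)$ the infimum of $\err_m(W)$ over $r$-block profiles $W\leq K$. The infimum over those with $d_1=\cdots=d_r$ is denoted by $\cE^{\rm eq}_m(r,K)$.
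\end{Definition}

Since intervals can be subdivided, $\cE_m(r,K)$ is nonincreasing in $r$. If a function $f$ is constant on $I_p$, we write $f(p)$ for its value there.

\begin{Definition}
The {\it tree integral} of a finite tree with oriented edges is the integral of $\prod_{v\to v'}W(x_v,x_{v'})$ over the colors $x_v\in I$ of all its vertices. Leaving the color of one vertex, the root, unintegrated, we obtain a {\it tree function}. Its {\it degree} is the number of edges. A {\it tree polynomial} of degree at most $e$ is a linear combination of tree functions of degree at most $e$, with coefficients independent of $W$.
\end{Definition}

Equivalently, tree functions are generated from the constant $1$ by products and by the mutually adjoint operators
$$
(Af)(x)=\int W(x,y)f(y)\,dy,\qquad (Bf)(y)=\int W(x,y)f(x)\,dx .
$$
We shall write
$$
a=A1,\qquad b=B1,\qquad u=a+b-1,\qquad a_j=j!\,A^j1,\qquad b_j=j!\,B^j1 .
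$$
For $W=\chi_\Delta$, we have $a_j=(1-x)^j$, $b_j=x^j$ and $u=0$, and every tree function of degree $e$ belongs to $\Pi_e$.

\begin{Remark}
We use the following known facts, see [11, Corollary 3.1 and Proposition 5.1] and [16].
\begin{enumerate}
\item The operator $\zeta$ is circular over $L^\infty(I)$. The conditional expectation $E$ onto $L^\infty(I)$ satisfies $\varphi=\int\circ\, E$ and
$$
E(\zeta f\zeta^*)=Af,\qquad E(\zeta^*f\zeta)=Bf,\qquad E(\zeta f\zeta)=E(\zeta^*f\zeta^*)=0.
$$
For a word $w$ in $\zeta,\zeta^*$, the function $E(w)$ is the sum, over noncrossing pair partitions, of the nested evaluations of these rules.
\item Consequently, *-moments of odd order vanish, and a *-moment of order $2e$ is a sum of at most $4^e$ tree integrals with $e$ edges. The trees do not depend on $W$.
\item The state $\varphi$ is a trace on the von Neumann algebra generated by $\zeta$ and $L^\infty(I)$. Hence the norms $\|w\|_s=\varphi(|w|^s)^{1/s}$, $s\geq1$, satisfy the H\"older inequality and are contracted by $E$.
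\end{enumerate}
\end{Remark}

For instance, listing the pair partitions gives
\begin{gather}
\varphi(\zeta^*\zeta)=\int a=\int b,\quad
\varphi((\zeta^*\zeta)^2)=\int (a^2+b^2),\quad
\varphi(\zeta^{*2}\zeta^2)=\int ab, \label{low}\\
\varphi((\zeta^{*2}\zeta^2)^2)=\int a^2b^2+\frac14\int(a_2^2+b_2^2). \label{eight}
\end{gather}
The next lemma allows us to work without any bound on $W$.

\begin{Lemma}
Let $f,F$ be tree polynomials whose degrees add up to at most $2k$. If $\|\zeta\|_{14k/3}\leq R$, then $\|fF\|_1\leq C\|f\|_1^{1/8}$, where $C$ depends only on $k$, $R$ and the coefficients of $f$ and $F$.
\end{Lemma}

\begin{proof}
A tree function $G$ of degree $e\leq 2k$ is one of the nonnegative summands of $E(w)$ for some word $w$ of length $2e$. Therefore
$$
\|G\|_{7/6}\leq\|w\|_{7/6}\leq \|\zeta\|_{14k/3}^{2e}.
$$
This bounds $\|F\|_1$ and $\|fF\|_{7/6}$. By the H\"older inequality,
$$
\int|fF|\leq\Big(\int|fF|^{1/2}\Big)^{1/4}\Big(\int|fF|^{7/6}\Big)^{3/4}
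\leq \|f\|_1^{1/8}\|F\|_1^{1/8}\|fF\|_{7/6}^{7/8},
$$
and the assertion follows.
\end{proof}

\section{Exact agreement of *-moments}

We first isolate the trees which consist of three directed paths with a common end. Let $U_n(x)=\sum_h(-1)^h\binom{n-h}{h}x^{n-2h}$ be the monic Chebyshev polynomials of the second kind. They play here their familiar role of Wick products.

\begin{Lemma}
For any $i,j,l\geq0$ there is a tree polynomial $F$ of degree less than $i+j+l$ such that
$$
\varphi\big(\zeta^{i+l}(\zeta^*)^{i+j}U_{j+l}(\zeta+\zeta^*)\big)=\frac{1}{i!\,j!\,l!}\int a_ib_jb_l+\int uF .
$$
The same holds with the roles of $\zeta,a$ and $\zeta^*,b$ interchanged.
\end{Lemma}

\begin{proof}
Put $s=\zeta+\zeta^*$. Divide $2(i+j+l)$ positions into three consecutive groups of sizes $i+l$, $i+j$ and $j+l$, which carry $\zeta$, $\zeta^*$ and $s$, respectively. Call two neighboring positions of the third group a {\it short pair}. There are $\binom{j+l-h}{h}$ sets of $h$ disjoint short pairs. Hence the left-hand side is a sum over noncrossing pair partitions $\pi$ of all positions, together with a set of marked short pairs of $\pi$. A marked short pair contributes the factor $-1$, and an unmarked one contributes $E(s^2)=a+b$. After summing over the markings, each short pair of $\pi$ contributes $u$.

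If $\pi$ has a short pair, its contribution is a sum of tree integrals with factors $u$ inserted at some vertices. Taking one such vertex as the root, we obtain a term of the form $\int uF$.

Suppose that $\pi$ has no short pair and its contribution is nonzero. Then no pair of $\pi$ lies within one group. There is exactly one such partition. It has $i$ nested pairs joining the first group to the second, $j$ joining the second to the third, and $l$ joining the first to the third. It contributes
$$
\int A^l(A^i1\cdot B^j1)=\int A^i1\cdot B^j1\cdot B^l1 .
$$
For the last assertion, transpose $W$.
\end{proof}

\begin{Proposition}
Let $k\geq3$, $\varepsilon=\err_{4k}(W)\leq1$ and $\|\zeta\|_{14k/3}\leq R$. Then
\begin{equation}\label{stage}
\|a+b-1\|_1\leq\delta,\qquad \Big\|B(b^j)-\frac{b^{j+1}}{j+1}\Big\|_1\leq\delta\quad(0\leq j<k),
\end{equation}
where $\delta=C(k,R)\,\varepsilon^{1/4096}$.
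\end{Proposition}

\begin{proof}
The implied constants below depend on $k$ and $R$. By \eqref{low},
$$
\int u^2=\varphi((\zeta^*\zeta)^2)+2\varphi(\zeta^{*2}\zeta^2)-4\varphi(\zeta^*\zeta)+1 .
$$
This vanishes for $T$, and so $\|u\|_1=O(\varepsilon^{1/2})$. By Lemmas 3.1 and 2.1 and by \eqref{eight}, each of the integrals
\begin{equation}\label{known}
\int a_ib_jb_l,\quad \int b_ia_ja_l\quad(i+j+l\leq2k),\qquad \int a^2b^2
\end{equation}
differs by $O(\varepsilon^{1/16})$ from its value for $T$.

The integral $\int(a_2-a+ab)^2$ is a linear combination of the integrals \eqref{known} and vanishes for $T$. Since $a_2-a^2=(a_2-a+ab)-au$, we get
$$
\|a_2-a^2\|_1=O(\varepsilon^{1/32}).
$$
Next, for $0\leq j<k$, we have
\begin{multline*}
(b_{j+1}-(1-a)b_j)^2\\
=\big[b_{j+1}^2-2(1-a)b_jb_{j+1}+(1-2a+a_2)b_j^2\big]+(a^2-a_2)b_j^2 .
\end{multline*}
The integral of the bracket is again a linear combination of the integrals \eqref{known} which vanishes for $T$. The integral of the last term is $O(\varepsilon^{1/256})$ by Lemma 2.1. Since $b=(1-a)+u$, it follows that
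$$
\|b_{j+1}-bb_j\|_1=O(\varepsilon^{1/512}).
$$
Now $b_j-b^j=\sum_{i<j}b^{j-1-i}(b_{i+1}-bb_i)$. By Lemma 2.1, both $\|b_j-b^j\|_1$ and $\|a(b_j-b^j)\|_1$ are $O(\varepsilon^{1/4096})$ for $j\leq k$. It remains to use the identity
$$
B(b^j)-\frac{b^{j+1}}{j+1}=B(b^j-b_j)+\frac{b_{j+1}-b^{j+1}}{j+1}
$$
and the inequality $\|Bf\|_1\leq\|af\|_1$.
\end{proof}

All that will matter about the exponent $1/4096$ is that it does not depend on $k$.

\begin{Example}
Index six intervals by $0,\ldots,5$ and give them the Newton--Cotes weights
$$
(d_0,\ldots,d_5)=\tfrac1{288}(19,75,50,50,75,19).
$$
The step function $\xi(p)=p/5$ then satisfies $\int\xi^j=1/(j+1)$ for $j\leq5$. Let $W_{p,q}=N_{p,q}/(576\,d_pd_q)$, where
$$
(N_{p,q})=\begin{pmatrix}
0&15&2&12&5&4\\
0&15&36&8&56&5\\
0&0&2&38&8&12\\
0&0&0&2&36&2\\
0&0&0&0&15&15\\
0&0&0&0&0&0
\end{pmatrix}.
$$
For $q=0,\ldots,5$, we have
$$
\begin{array}{c|rrrrrr}
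576\,d_q&38&150&100&100&150&38\\
\sum_pN_{p,q}&0&30&40&60&120&38\\
\sum_ppN_{p,q}&0&15&40&90&240&95\\
\sum_pp^2N_{p,q}&0&15&44&178&652&311
\end{array}
$$
The second and third rows say that $B1=\xi$ and $B\xi=\xi^2/2$. Since $N_{p,q}=N_{5-q,5-p}$, we also have $A1=1-\xi$ and $A\xi=(1-\xi^2)/2$. The last row gives
$$
\int\xi^2B(\xi^2)=\frac{20000}{576\cdot625}=\frac1{18}=\iint_\Delta x^2y^2\,dx\,dy .
$$
\end{Example}

\begin{Theorem}
The $6$-block profile of Example 3.1 satisfies $\err_{11}(W)=0$. For every $r$, each $r$-block profile satisfies $\err_{12}(W)>0$.
\end{Theorem}

\begin{proof}
In Example 3.1, a tree function of degree at most two equals $f(\xi)$, where $f$ is the corresponding tree function of $\chi_\Delta$. Moreover,
\begin{equation}\label{bilinear}
\int g(\xi)B(f(\xi))=\iint_\Delta f(x)g(y)\,dx\,dy\qquad(f,g\in\Pi_2).
\end{equation}
Consider a tree with at most five edges. Either it has a vertex whose removal leaves components with at most two vertices, or it has an edge whose removal leaves two components with three vertices. In the first case, the tree function rooted at this vertex is a product of tree functions of degree at most two, and we use the exactness of the weights on $\Pi_5$. In the second case, we use \eqref{bilinear}. In both cases, the tree integral is the same as for $\chi_\Delta$. This proves the first assertion.

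Suppose that $\err_{12}(W)=0$ for a block profile. Proposition 3.1 with $k=3$ and $R=\|\zeta\|$ gives $Bb=b^2/2$ and $B(b^2)=b^3/3$. The step function $b\geq0$ has integral $1/2$, so it has a least positive value $t$. Then $b(b-t)\geq0$, and hence
$$
0\leq B(b(b-t))=b^3/3-tb^2/2 .
$$
On the set where $b=t$, the right-hand side equals $-t^3/6$, a contradiction.
\end{proof}

\section{Lower bounds}

If $W\leq 1$, the obstruction appears already at order four. The argument is a variant of the classical bound on the variance of the scores in a tournament [7].

\begin{Proposition}
For all $m\geq4$ and $r\geq1$,
$$
\frac1{9r^2}\leq\cE_m(r,1)\leq\cE_m^{\rm eq}(r,1)\leq\frac{m^22^m}{r^2}.
$$
\end{Proposition}

\begin{proof}
Let $W\leq1$ be an $r$-block profile. Reorder the intervals so that $f=b-a$ is nondecreasing. Let $h$ be obtained by averaging $2x-1$ over each interval. Then
$$
\int f^2=\iint W(x,y)(f(y)-f(x))\leq\iint_\Delta(f(y)-f(x))=\int fh .
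$$
Therefore
$$
\int f^2\leq\int h^2=\frac13\Big(1-\sum_pd_p^3\Big)\leq\frac13-\frac1{3r^2}.
$$
On the other hand, $\int f^2=\varphi((\zeta^*\zeta)^2)-2\varphi(\zeta^{*2}\zeta^2)\geq\frac13-3\err_4(W)$ by \eqref{low}. This gives the lower bound.

For the upper bound, take equal intervals and let $W_{p,q}$ be $1$, $1/2$ or $0$ according as $p<q$, $p=q$ or $p>q$. Regard the colors of the vertices of a tree as independent uniform variables, and condition on the intervals which contain them. The conditional tree integrals of $W$ and $\chi_\Delta$ lie in $[0,1]$. They agree unless two edges each have both ends in one interval. For a tree with $e$ edges, this has probability at most $\binom e2r^{-2}$. Now use Remark 2.1(2).
\end{proof}

For larger variances, we make the end of the proof of Theorem 3.1 quantitative. Fix $n\geq2$ and let $y_1<\cdots<y_n$ be the nodes of the Gauss quadrature on $I$. The inequalities of Bruns [18, Theorem 6.21.2] state that $y_\nu=\sin^2(\theta_\nu/2)$ with $(2\nu-1)\pi<(2n+1)\theta_\nu<2\nu\pi$. Thus,
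$$
\alpha:=\sin^2\frac{\pi}{4n+2}<y_1<y_2<\sin^2\frac{2\pi}{2n+1}=:\beta .
$$
Note that $\alpha\asymp\beta\asymp n^{-2}$ and $1-\beta\geq\sin^2(\pi/10)\geq\alpha$.

\begin{Lemma}
There is $\eta=\eta(n)\in(0,1/16)$ with the following property. Let an $r$-block profile satisfy \eqref{stage} with $k=2n-1$. Suppose that $t=b(q)\in(0,2]$ and
\begin{equation}\label{go}
\delta\leq\eta\,d_qt^{2n-1}/r .
\end{equation}
Then, for each of the intervals $J=(\alpha,\beta)$ and $J=(1-\beta,1-\alpha)$, there is $p$ such that
$$
b(p)/t\in J,\qquad d_pW_{p,q}\geq\eta t/r,\qquad d_p\geq\eta\,d_qt/r .
$$
\end{Lemma}

\begin{proof}
For the first interval, let
$$
P(x)=(x-\alpha)(\beta-x)\prod_{\nu\geq3}(x-y_\nu)^2,
$$
and for the second one replace $x$ by $1-x$. Then $P\in\Pi_{2n-2}$ and $P\leq0$ outside $J$. The Gauss quadrature has positive weights and is exact for $P$, so $\int P>0$. A step function with $L^1$ norm at most $\delta$ is bounded by $\delta/d_q$ on $I_q$. Hence \eqref{stage} and \eqref{go} give
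$$
\sum_pd_pW_{p,q}P(b(p)/t)\geq t\int P-\frac{C_n\delta}{d_qt^{2n-2}}\geq\frac t2\int P
$$
if $\eta$ is small. Consequently, some $p$ with $b(p)/t\in J$ satisfies $d_pW_{p,q}\geq c_nt/r$, where $c_n=\int P/(2\max_JP)$. By the first inequality in \eqref{stage},
$$
d_p+\delta\geq d_p\,a(p)\geq d_pW_{p,q}d_q\geq c_nd_qt/r .
$$
For small $\eta$, condition \eqref{go} makes $\delta$ at most half of the right-hand side.
\end{proof}

We call the passage from $q$ to $p$ a {\it long step} if $J=(\alpha,\beta)$ and a {\it short step} if $J=(1-\beta,1-\alpha)$. Both steps strictly decrease $b$ and keep it positive.

\begin{Theorem}
There is an absolute constant $C$ such that, for $m\geq14$, $1<K<\infty$ and $r\geq r_0(m,K)$,
\begin{gather*}
\cE_m(r,K)\geq e^{-Cr/m},\qquad \cE_m^{\rm eq}(r,\infty)\geq e^{-Cr/m},\\
\cE_m(r,\infty)\geq\exp\Big(-\frac{Cr^2}{m^4\log m}\Big).
\end{gather*}
\end{Theorem}

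\begin{proof}
We may assume that $m$ is even and $\varepsilon=\err_m(W)\leq1$. Then $\|\zeta\|_m$ is bounded in terms of $m$. Let $n$ be the largest integer for which $k=2n-1$ satisfies $14k/3\leq m$. Thus, $n\geq2$ and $n\asymp m$. By Proposition 3.1, the inequalities \eqref{stage} hold with $\delta=C_m\varepsilon^{1/4096}$. It therefore suffices to prove the asserted bounds for $\delta$, and we may assume that $\delta\leq1/20$.

We have $\int b=(1+\int u)/2\geq(1-\delta)/2$, and $b\leq2u$ on the set where $b>2$. Hence the integral of $b$ over the set $\{1/4\leq b\leq2\}$ is at least $1/4-5\delta/2\geq1/8$. This gives a starting index $q_0$ with
$$
1/4\leq b(q_0)\leq2,\qquad d_{q_0}\geq1/(16r).
$$

Suppose that $W\leq K$. Since $b$ takes at most $r$ values, it is impossible to make $r$ short steps from $q_0$. So \eqref{go} fails at some $q$ reached in fewer than $r$ short steps. By Lemma 4.1, this index satisfies
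$$
b(q)\geq t_*:=(1-\beta)^r/4,\qquad d_q\geq\eta t_*/(Kr).
$$
Hence $\delta>\eta^2t_*^{2n}/(Kr^2)$, that is,
$$
\log(1/\delta)\leq Cr/n+O_{n,K}(\log r).
$$
If the intervals are equal, then $d_q=1/r$, and the same estimate holds without a bound on $W$.

In the general case, let $\ell$ be the least integer with $(1-\beta)^\ell<\beta$, so that $\ell\asymp n^2\log n$. Starting from a value $t$ of $b$ and making $\ell-1$ short steps, we visit $\ell$ different values in $[\beta t,t]$. A long step from $t$ leads below $\beta t$. Try to make $L=\lfloor r/\ell\rfloor$ consecutive long steps from $q_0$, and then $\ell-1$ short steps from each of the $L+1$ indices visited. This would produce $(L+1)\ell>r$ different values of $b$. So \eqref{go} fails at some $q$ reached in $i\leq L+\ell$ steps. By Lemma 4.1 and induction on $i$,
$$
b(q)\geq\alpha^i/4,\qquad d_q\geq\Big(\frac{\eta}{4r}\Big)^{i+1}\alpha^{i^2/2}.
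$$
Therefore
$$
\log\frac1\delta\leq\frac{r^2}{2\ell^2}\log\frac1\alpha+O_n(r\log r)\leq\frac{Cr^2}{n^4\log n}+O_n(r\log r),
$$
which gives the last bound.
\end{proof}

\section{Quadrature schemes}

For the triangle, the columns of $W$ integrate over the intervals $[0,y]$ and its rows integrate over $[x,1]$. We need a nonnegative matrix whose columns and rows do both jobs on polynomials, up to a very small error. In this section we show that it is enough to deal with the columns.

For a finite positive measure $\nu$ on $[0,t]$, let
$$
D_t(\nu)=\sup_{0\leq x\leq t}|\nu([0,x])-x|
$$
be its discrepancy. Integration by parts gives, for Lipschitz functions $F$,
\begin{equation}\label{parts}
\Big|\int_{[0,t]} F\,d\nu-\int_0^tF\Big|\leq D_t(\nu)\Big(|F(t)|+\int_0^t|F'|\Big).
\end{equation}
The next lemma uses a standard duality argument, see Mhaskar, Narcowich and Ward [13].

\begin{Lemma}
There is an absolute constant $\Lambda\geq1$ such that, if $j\geq1$ and $\lambda=\Lambda j^2D_t(\nu)/t\leq1$, then some function $h$ with $|h|\leq\lambda$ satisfies
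$$
\int_{[0,t]} f\,(1+h)\,d\nu=\int_0^tf\qquad(f\in\Pi_j).
$$
\end{Lemma}

\begin{proof}
The Markov inequality in $L^1$ [6] states that $\int_0^t|f'|\leq Cj^2t^{-1}\int_0^t|f|$ for $f\in\Pi_j$, with an absolute constant $C$. Also, $|f(t)|\leq t^{-1}\int_0^t|f|+\int_0^t|f'|$. For a suitable $\Lambda$, the right-hand side of \eqref{parts} is thus at most $(\lambda/2)\int_0^t|f|$, both for $F=f$ and for $F=|f|$. The second case gives $\int_0^t|f|\leq2\|f\|_{L^1(\nu)}$. The first one then shows that the functional $f\mapsto\int_0^tf-\int_{[0,t]} f\,d\nu$ on $\Pi_j$ has norm at most $\lambda$ with respect to $L^1(\nu)$. By the Hahn--Banach theorem, it is represented by a function $h$ as required.
\end{proof}

From now on, $m\geq2$ is fixed.

\begin{Definition}
A {\it scheme} consists of nodes $0<x_1\leq\cdots\leq x_r\leq1$, weights $d_p>0$ and entries $V_{p,q}\geq0$, which vanish for $p>q$, such that
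\begin{enumerate}
\item the measure $\mu=\sum_pd_p\delta_{x_p}$ agrees with the Lebesgue measure of $I$ on $\Pi_{2m+1}$,
\item $\sum_pd_pV_{p,q}\leq x_q$ for every $q$.
\end{enumerate}
Its {\it defect} and its {\it distortion} are, respectively,
\begin{gather*}
\max_{0\leq j\leq m}\sum_qd_q\Big|\sum_pd_pV_{p,q}x_p^j-\frac{x_q^{j+1}}{j+1}\Big|,\\
D_1(\mu)+\max_p\sum_{q\geq p}d_q|V_{p,q}-1| .
\end{gather*}
\end{Definition}

By (2), the absolute value in the defect is always at most $x_q^{j+1}$. In the next proposition only the defect enters the error, and the distortion merely has to lie below a fixed threshold.

\begin{Proposition}
For $1<K\leq\infty$ there is $\sigma=\sigma(m,K)>0$ with the following property. Let $(x',d',V')$ and $(x'',d'',V'')$ be schemes with entries at most $K$, distortion at most $\sigma$ and defect at most $\varepsilon$, and let $1/3\leq\gamma\leq2/3$. Then there is a block profile $W\leq K$, with intervals of lengths $\gamma d_p'$ and $(1-\gamma)d_p''$, whose tree integrals with at most $m$ edges differ by $O_m(\varepsilon)$ from those of $\chi_\Delta$. In particular, $\err_m(W)=O_m(\varepsilon)$.
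\end{Proposition}

\begin{proof}
Below, $f,g\in\Pi_m$ have coefficients bounded in terms of $m$, and the implied constants depend only on $m$. Let $\Omega'$ and $\Omega''$ be disjoint index sets of the two schemes. We place the first scheme on $[0,\gamma]$ and the reflection of the second one on $[\gamma,1]$, by setting
\begin{align*}
d_p&=\gamma d_p', & \xi(p)&=\gamma x_p', & W_{p,q}&=V'_{p,q} &&(p,q\in\Omega'),\\
d_p&=(1-\gamma)d_p'', & \xi(p)&=1-(1-\gamma)x_p'', & W_{p,q}&=V''_{q,p} &&(p,q\in\Omega'').
\end{align*}
Put $W=0$ on $\Omega''\times\Omega'$. We shall define $W$ on $\Omega'\times\Omega''$ so that
\begin{equation}\label{both}
\Big\|B(f(\xi))-\int_0^\xi f\Big\|_1=O(\varepsilon),\qquad
\Big\|A(f(\xi))-\int_\xi^1f\Big\|_1=O(\varepsilon).
\end{equation}
The bound on the defects already gives the first estimate on $\Omega'$ and the second one on $\Omega''$. For $p\in\Omega'$ and $q\in\Omega''$, let
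\begin{align*}
R_p(f)&=\int_{\xi(p)}^\gamma f-\sum_{s\in\Omega'}d_sW_{p,s}f(\xi(s)),\\
S_q(f)&=\int_\gamma^{\xi(q)}f-\sum_{s\in\Omega''}d_sW_{s,q}f(\xi(s)).
\end{align*}
The bound on the distortions and integration by parts, as in \eqref{parts}, show that $R_p(f)$ and $S_q(f)$ are $O(\sigma)$, uniformly in $p$ and $q$.

Their averages against polynomials are much smaller. Indeed, exactness on $\Pi_{2m+1}$ and the first estimate of \eqref{both} on $\Omega'$ give
\begin{multline*}
\sum_{p\in\Omega'}d_pg(\xi(p))R_p(f)\\
=\int_0^\gamma g(x)\Big(\int_x^\gamma f\Big)dx-\int_0^\gamma f(y)\Big(\int_0^yg\Big)dy+O(\varepsilon)=O(\varepsilon).
\end{multline*}
Symmetrically, $\sum_{q\in\Omega''}d_qg(\xi(q))S_q(f)=O(\varepsilon)$.

Let $(\phi_j)$ and $(\psi_j)$ be orthonormal bases of $\Pi_m$ in $L^2[0,\gamma]$ and $L^2[\gamma,1]$, respectively. For $p\in\Omega'$ and $q\in\Omega''$, define
$$
W_{p,q}=1+\sum_jR_p(\psi_j)\psi_j(\xi(q))+\sum_j\phi_j(\xi(p))S_q(\phi_j).
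$$
These numbers lie in $[0,\min(K,2)]$ if $\sigma$ is small. By exactness and the estimate for the averages of $S_q$,
$$
\sum_{q\in\Omega''}d_qW_{p,q}f(\xi(q))=\int_\gamma^1f+R_p(f)+O(\varepsilon)\qquad(p\in\Omega').
$$
This is the second estimate of \eqref{both} on $\Omega'$. The first one on $\Omega''$ follows symmetrically.

If $\sigma\leq1$, then $a,b\leq2$, so $A$ and $B$ have norm at most $2$ on $L^1$ and on $L^\infty$. Let $F$ be a tree function of $W$ of degree at most $m$, and let $f$ be the corresponding tree function of $\chi_\Delta$. Induction on the tree gives $\|F-f(\xi)\|_1=O(\varepsilon)$: for products we use the uniform boundedness of the factors, and for $A$ and $B$ we use \eqref{both}. Since $\int f(\xi)=\int f$, the assertion follows.
\end{proof}

\section{Optimal block approximations}

Lemma 4.1 suggests that the nodes should accumulate geometrically at $0$. Throughout this section, we fix $\sigma>0$ and $0<\kappa\leq1/2$, and we put
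$$
M=\lceil4\Lambda/\kappa\rceil,\qquad \ell=\lceil\log_2(Mm^2)\rceil .
$$
For given nodes, $w_p=x_p-x_{p-1}$ denotes the $p$th gap, where $x_0=0$. The measure $\sum_{p\leq q}w_p\delta_{x_p}$ on $[0,x_q]$ has discrepancy at most $\max_{p\leq q}w_p$. The implied constants in the next two proofs depend only on $m$ and $\kappa$.

\begin{Lemma}
There is $i_0=i_0(m,\kappa,\sigma)$ such that for every integer $L>i_0$ there are schemes of the following two kinds, both with distortion at most $\sigma$:
\begin{enumerate}
\item[(a)] with at most $2^{i_0}+2MmL$ nodes, entries at most $(1+\kappa)/(1-\kappa)$ and defect at most $2^{m-L}$,
\item[(b)] with at most $2^{i_0}+Mm^2L$ nodes and defect at most $2^{1-(L-i_0)^2/(4\ell)}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $i_0\geq\ell$ be large. For $i\geq0$, define degrees $j_i$ and damping factors $\omega_i$ by
\begin{align*}
j_i&=\min\{m,\lfloor L/(i+1)\rfloor\}, & \omega_i&=1 &&\text{in case (a)},\\
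j_i&=m, & \omega_i&=2^{-(i-i_0)_+^2/(4\ell)} &&\text{in case (b)}.
\end{align*}

{\it Nodes.} Take the set of all multiples of $2^{-i_0}$ in $(0,1]$ and, for each $0\leq i<L$, all multiples of $2^{-i}/(Mj_i^2)$ in $(0,2^{-i}]$. The number of nodes is as stated, since in case (a)
$$
\sum_{i<L}j_i^2\leq\int_0^\infty\min(m,L/x)^2\,dx=2mL .
$$
Define the {\it level} $i(p)$ by $2^{-i(p)-1}<x_p\leq2^{-i(p)}$. The gaps of all nodes of level at least $i$ add up to at most $2^{-i}$.

{\it Weights.} The measure $\sum_pw_p\omega_{i(p)}\delta_{x_p}$ has discrepancy at most $2^{1-i_0}$. By Lemma 5.1, there are weights
$$
d_p=(1+h_p)w_p\omega_{i(p)},\qquad |h_p|=O(2^{-i_0}),
$$
which are exact on $\Pi_{2m+1}$. We have $D_1(\mu)=O(2^{-i_0})$, and we take $i_0$ so large that $|h_p|\leq\kappa$.

{\it Entries.} Fix $q$ and put $i=i(q)$. For $p\leq q$, let $\omega_{p,q}=1$ if $i(p)\leq i+\ell$, and let $\omega_{p,q}=\omega_{i(p)}$ otherwise. The measure $\nu_q=\sum_{p\leq q}w_p\omega_{p,q}\delta_{x_p}$ satisfies $D_{x_q}(\nu_q)\leq2^{1-i_0}$. If $i<L$, it also satisfies
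$$
D_{x_q}(\nu_q)\leq\frac{2^{-i}}{Mj_i^2}+2^{-i-\ell}\leq\frac{4x_q}{Mj_i^2}.
$$
In this case, Lemma 5.1 in degree $j_i$ provides corrections $h_{p,q}$ with
$$
|h_{p,q}|\leq\kappa,\qquad |h_{p,q}|=O(2^{-i_0}/x_q).
$$
If $i\geq L$, put $h_{p,q}=0$. Define
$$
V_{p,q}=\frac{(1+h_{p,q})w_p\omega_{p,q}}{d_p}=\frac{1+h_{p,q}}{1+h_p}\cdot\frac{\omega_{p,q}}{\omega_{i(p)}}\qquad(p\leq q).
$$
Then $\sum_pd_pV_{p,q}\leq x_q$, and in case (a) the entries obey the stated bound.

{\it Distortion.} Fix $p$ and consider $\sum_{q\geq p}d_q|V_{p,q}-1|$. If $\omega_{p,q}=\omega_{i(p)}$, then $|V_{p,q}-1|$ is $O(1)$, and it is $O(2^{-i_0/2})$ when $x_q\geq2^{-i_0/2}$. These indices $q$ contribute $O(2^{-i_0/2})$. Other indices occur only in case (b), when $i=i(p)>i_0$ and $i(q)\geq i-\ell$. Their contribution is at most a constant times
$$
\frac1{\omega_i}\sum_{i(q)\geq i-\ell}d_q\leq2^{1+\ell-i}\,\frac{\omega_{i-\ell}}{\omega_i}\leq2^{1+\ell-i+(i-i_0)/2}=O(2^{-i_0}).
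$$
So the distortion is at most $\sigma$ for a choice of $i_0$ independent of $L$.

{\it Defect.} In case (b), only the columns of level at least $L$ contribute, and their total weight is at most $2\omega_L$. In case (a), each of these columns has error at most $2^{-L}$. A column $q$ of level $i<L$ has a nonzero error on $x^j$, where $j\leq m$, only if $j>j_i$. Then $j(i+1)>L$, and the error is at most $x_q^{j+1}\leq2^{-ij}\leq2^{m-L}$.
\end{proof}

If the weights have to be equal, we obtain exactness by moving the nodes, as is usual for averaging sets [14].

\begin{Lemma}
There is $c=c(m,\kappa,\sigma)>0$ such that, for all large $r$, there is a scheme with $r$ nodes of weight $1/r$, entries at most $(1+\kappa)/(1-\kappa)$, distortion at most $\sigma$ and defect at most $e^{-cr}$.
\end{Lemma}

\begin{proof}
Let $\theta>0$ be small and let $r\geq1/\theta$. Put $L=\lfloor\theta r\rfloor$, $N=r-L$ and $\rho=1-\kappa/(\Lambda m^2)$. The nodes, counted with multiplicity, will be
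$$
\rho,\rho^2,\ldots,\rho^L\qquad\text{and}\qquad\Phi(1/N),\Phi(2/N),\ldots,\Phi(1),
$$
where $\Phi(x)=x+x(1-x)Q(x)$ and $Q\in\Pi_{2m}$. Fix a norm on $\Pi_{2m}$. For $\|Q\|\leq1$ and $1\leq j\leq2m+1$,
$$
G_j(Q):=\frac1r\sum_px_p^j-\frac1{j+1}=j\int x^j(1-x)Q(x)\,dx+O(\theta+\|Q\|^2).
$$
The integrals on the right define a linear map $S:\Pi_{2m}\to\mathbb R^{2m+1}$. It is invertible, since $SQ=0$ implies $\int x(1-x)Q^2=0$. For small $\theta$, the continuous map $Q\mapsto Q-S^{-1}G(Q)$ therefore sends a ball of radius $O(\theta)$ into itself. By Brouwer's theorem, $G(Q)=0$ for some $Q$ with $\|Q\|=O(\theta)$. Then $\Phi$ is an increasing bijection of $I$ with $\Phi'=1+O(\theta)$. Hence $\mu$ is exact on $\Pi_{2m+1}$ and
$$
D_1(\mu)=O(\theta),\qquad rw_p\leq1+O(\theta),\qquad w_p\leq\max\{(1-\rho)x_p,\rho^L\}.
$$

Put $t_0=\rho^L/(1-\rho)$, and let $r$ be so large that $t_0<\sqrt\theta$. We define $V_{p,q}$ for $p\leq q$ in three ranges.
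\begin{enumerate}
\item If $x_q\geq\sqrt\theta$, apply Lemma 5.1 in degree $m$ to $r^{-1}\sum_{p\leq q}\delta_{x_p}$. This gives an exact column with $V_{p,q}=1+O(\sqrt\theta)$.
\item If $t_0\leq x_q<\sqrt\theta$, apply it to $\sum_{p\leq q}w_p\delta_{x_p}$, whose discrepancy is at most $(1-\rho)x_q$. This gives an exact column $V_{p,q}=(1+h_{p,q})rw_p$ with $|h_{p,q}|\leq\kappa$.
\item If $x_q<t_0$, put $V_{p,q}=0$.
\end{enumerate}
The distortion is $O(\sqrt\theta)$ and the defect is at most $t_0$. For a sufficiently small $\theta$, independent of $r$, all the stated bounds hold.
\end{proof}

\begin{Theorem}
For $m\geq2$, $1<K<\infty$ and $r\geq r_0(m,K)$,
\begin{gather*}
\cE_m(r,K)\leq e^{-c_Kr/m},\qquad \cE_m^{\rm eq}(r,K)\leq e^{-c_{m,K}r},\\
\cE_m(r,\infty)\leq\exp\Big(-\frac{cr^2}{m^4\log m}\Big),
\end{gather*}
where the positive constants $c_K$, $c_{m,K}$ and $c$ depend only on their subscripts.
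\end{Theorem}

\begin{proof}
Take $\sigma$ from Proposition 5.1. For the first two bounds, choose $\kappa=\kappa(K)$ so that $(1+\kappa)/(1-\kappa)\leq K$.

For the first bound, apply Proposition 5.1 with $\gamma=1/2$ to two copies of the scheme of Lemma 6.1(a), where $L=\lfloor r/(8Mm)\rfloor$. For large $r$, the resulting profile has at most $r$ intervals, and its error is $O_m(2^{-L})$.

For the second bound, use the schemes of Lemma 6.2 with $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$ nodes, and take $\gamma=\lfloor r/2\rfloor/r$. All intervals then have length $1/r$.

For the third bound, take $\kappa=1/2$, so that $M$ is an absolute constant and $\ell\asymp\log m$. Apply Proposition 5.1 with $K=\infty$ to two copies of the scheme of Lemma 6.1(b), where $L=\lfloor r/(4Mm^2)\rfloor$. The error is $O_m(2^{-(L-i_0)^2/(4\ell)})$, which is of the required form.
\end{proof}

\begin{Remark}
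We close with two comments on the scope of these results.
\begin{enumerate}
\item Our constructions control each tree integral separately. The limit mixed *-moments of independent matrices with a common profile are also sums of tree integrals [11, Section 5]. Hence the first assertion of Theorem 3.1 and all upper bounds hold for the whole family of triangular operators in [11, Theorem 6.1]. The lower bounds need only one operator.
\item For $m\geq14$ and intervals of arbitrary lengths, Theorems 4.1 and 6.1 determine the exponents, for large $r$, up to factors independent of $m$. For equal intervals, and for $K=1$, we have determined the order in $r$ but not the dependence on $m$.
\end{enumerate}
\end{Remark}

\end{document}
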